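# The Forgetful Bayesian: Worst-Case Memory Thresholds for Forecasting with Stateful Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who sets a model aside also loses what that model had recorded about the data. This paper determines the resulting cost, in the worst case over sets of models, when one of the models generates a binary sequence. For $N$ models with $W$ internal states each, there is a sharp threshold near $N\log_2 W$ bits, the memory needed to run them all. Just above it, the agent's cumulative loss over $T$ periods is polylogarithmic. Below it, with a memory of $M$ bits that is at least polylogarithmic, the optimal loss is $1+\min(NW,T)/M$ up to logarithmic factors. For countably many models with $t^a$ states at time $t$, convergence to the true probabilities takes $t^a$ bits, up to logarithmic factors, when $a\le1$. When $a>1$ it can require nearly $t$ bits infinitely often, although the true model needs only $O(\log t)$. If all the models are stationary, comparing two at a time on fresh data is enough for convergence.

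## 1 INTRODUCTION

A Bayesian who entertains many models forecasts with their mixture. If one of them is correct, her forecasts approach the correct probabilities. Laskey (1992) asked whether an agent who cannot keep every model in mind can obtain the same guarantee by searching among them. For a finite set of models, she showed that it suffices to compare a current model with one alternate at a time.

That procedure, called SR, evaluates each alternate on the complete record of past data, which Laskey regarded as its main defect. Her forgetful variant, SRF, compares the two models over a fresh trial period. She analyzed it for exchangeable data and found that it does not converge when the trial length is fixed. She left open the effect of lengthening the trials, the nonstationary case, and the short-term performance of model search.

Later work on prediction with expert advice suggests that forgetting is cheap (Srinivas et al., 2022; Peng and Zhang, 2023). For $N$ experts and bounded losses fixed in advance, $M$ bits suffice for regret $\tilde O(\sqrt{NT/M})$ whenever $\mathrm{polylog}(NT)\le M\le N$ (Peng and Rubinstein, 2023). With polylogarithmic memory, two consultations per period are enough (Braverman et al., 2026). But those experts live outside the agent, and she is not charged for what they remember. An agent who computes her own models is in a different position. When she returns to a model, she no longer knows what state the data would have put it in. She may have the right theory and be unable to apply it.

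This paper determines what such an agent can guarantee, whatever her method of search. For finitely many models, the worst-case loss changes abruptly at the memory needed to run them all. Theorem 1 locates that point and gives the loss on both sides of it. For countably many models, Theorems 2 and 3 show that the memory needed to learn can be exponential in the memory needed to run the true model. In particular, a nearly complete record of the data, as SR keeps, is sometimes unavoidable. Theorem 4 adds a limit on computing time, under a cryptographic assumption. Theorem 5 shows that stationarity removes the obstacle to convergence.

The closest earlier result is that of Sharan et al. (2018). They show that the last $M$ observations suffice for average loss $(\log W)/M$ on a hidden Markov model with $W$ states, and that forecasters restricted to those observations cannot do much better. The lower bounds below allow any use of memory. Raz (2016) and Dagan and Shamir (2018) prove tradeoffs between memory and sample size for independent observations, where enough data compensate for a small memory. Large memory requirements are also known for identifying functions and languages in the limit (Freivalds et al., 1995; Flammarion et al., 2026).

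The hard examples use an idea from bounded-storage cryptography: a short key extracts new secrets from a public stream too long to store (Maurer, 1992; Nisan and Zuckerman, 1996; Vadhan, 2004). Kaplan et al. (2021) used it for a lower bound on streaming algorithms. Theorems 3 and 4 adapt the standard analysis of this idea. The tight bounds of Theorems 1 and 2 need a different argument, which is the main technical contribution.

## 2 THE FORECASTING PROBLEM WITH STATEFUL MODELS

An agent observes bits $X_1,X_2,\ldots$, and $\mathcal H_t$ denotes the history through time $t$. She has a finite or countable set $\Omega$ of models, one of which generates the data. The law of independent fair bits, called the *fair coin*, is denoted by $Q$. Logarithms are to base 2.

A model $\omega$ is a machine with a fixed initial state. Its forecast $P_\omega(\cdot\mid\mathcal H_{t-1})$ is a function of $t$ and its state at time $t-1$. Its next state is a function of these and $X_t$. The model has *width* $W(t)$ if it has at most $W(t)$ states at each time $t\ge1$. A model that keeps a fixed number of counts has polynomial width, and every probability law has width $2^t$.

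The agent knows $\Omega$ and the time. She has free access to a read-only random tape independent of the data. Between periods she carries only a binary string $m_t$. Her forecast $p_t$ is a function of $t$, $m_{t-1}$ and the tape, and $m_t$ is a function of these and $X_t$. An *$M$-bit agent* has $m_t\in\{0,1\}^M$. Except in Section 3.3, computation within a period is unrestricted.

Her *loss* under $\omega$ is

$$D_T(\omega)=E_\omega\sum_{t=1}^T\log\frac{P_\omega(X_t\mid\mathcal H_{t-1})}{p_t(X_t)}. \tag{1}$$

This is a sum of expected Kullback-Leibler divergences, each nonnegative. A *miss* occurs when the true model is certain of $X_t$ and $p_t(X_t)\le1/2$. The loss is at least the expected number of misses.

The agent *converges* under $\omega$, almost surely or in probability, if

$$p_t(1)-P_\omega(1\mid\mathcal H_{t-1})\to0 \tag{2}$$

in that sense. Bounded loss implies almost sure convergence, by Pinsker's inequality. The mixture with prior probabilities $\alpha_\omega>0$ has $D_T(\omega)\le\log(1/\alpha_\omega)$. Thus converging under every model is the same as approaching the mixture's forecasts, which is Laskey's criterion.

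## 3 MODEL SEARCH WITH FORGETTING

### 3.1 FINITELY MANY MODELS

An agent who runs all of $N$ models of width $W$ spends $N\log W$ bits on their states. The first result says that, in the worst case, almost none of this can be saved. All proofs are in the Appendix.

*Theorem 1:* Let $N,W,T\ge2$ and $L=\log(NWT)$. There is an absolute constant $C$ for which the following hold.

(a) If $M\ge N(\log W+1)+CL^2$, then for any $N$ models of width $W$ some $M$-bit agent has $D_T(\omega)\le CL^4$ for all $\omega$.

(b) If $M\ge CL^2$, then for any $N$ models of width $W$ some $M$-bit agent has, for all $\omega$,

$$D_T(\omega)\le CL^4\left(1+\frac{\min(NW,T)}{M}\right). \tag{3}$$

(c) If $1\le M\le N(\log W-6\log\log W-21)$, then there is a set of at most $N$ models of width $W$ on which every $M$-bit agent has, under some model, an expected number of misses in $T$ periods of at least

$$\frac{\min(NW,T)}{CL^5M}-1. \tag{4}$$

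For example, take $W=T$ and $N\approx T^{0.1}$, with $T$ large. An agent with one percent more than $N\log W$ bits has polylogarithmic loss. With one percent less, her worst-case loss is $T^{0.9}$ up to logarithmic factors. Because (4) counts misses, it also applies to bounded scores such as the quadratic score. The $\sqrt T$ guarantees for outside experts therefore do not extend to models the agent must run herself.

Two simple strategies attain (3). One stores the data in blocks of $M$ periods and starts afresh with each block. The other guesses a model together with its present state, and tests the guess by SRF, using several trial lengths in parallel. Below the threshold, no summary of the past improves on the better of these by more than logarithmic factors in the worst case.

In the models that prove (4), the state is a short register. The register selects a parity function, which is applied to a long block of fair bits. The resulting bits are alternately announced as the next observation and shifted into the register. An agent who has lost the register does not know which parity to compute, and can keep track of only about $M$ of the roughly $NW$ candidates. Whatever she learns from the announcements is soon shifted out.

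Her advantage on one announcement is at most about $\sqrt{M/(NW)}$. Adding these advantages would establish only about $\sqrt{NW/M}$ misses. The proof shows that they combine as martingale differences, so that it is their squares that add.

### 3.2 COUNTABLY MANY MODELS

One might hope that an agent with growing memory and unlimited data would eventually catch up with the true model. This depends on how fast her memory grows.

*Theorem 2:* Let $0<a\le1$.

(a) For every countable set of models of width $t^a$, some agent with $O(t^a\log t)$ bits at time $t$ has bounded loss under each model.

(b) For every such set and $0<b<a$, some agent with $O(t^b)$ bits has $D_T(\omega)=O(T^{a-b}\log^5T)$ for each $\omega$. The constant may depend on $\omega$.

(c) Let $\mu$ be nondecreasing, with $1\le\mu(t)\le t^a/\log^7t$ for large $t$. There is a countable set of models of width $t^a$, containing $Q$, with the following property. Suppose an agent has $|m_t|=O(\mu(t))$ almost surely under $Q$, and let $\delta>0$. Then under some model she fails to converge in probability, and with probability at least $1-\delta$ her number of misses by time $T$ is at least

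$$\frac{c\,T^a}{\mu(T)\log^5T} \tag{5}$$

for all large $T$. Here $c>0$ is a constant.

A model of width $t^a$ runs in about $a\log t$ bits, but learning it can take $t^a$ bits, up to logarithmic factors. With $t^b$ bits, the optimal growth exponent of the loss is exactly $a-b$. Once $a$ exceeds 1, the requirement becomes nearly total recall.

*Theorem 3:* For every $a>1$ there is a countable set of models of width $t^a$, containing $Q$ and each computable with $O(\log t)$ bits of workspace, such that any agent who converges in probability under every model satisfies

$$\limsup_{t\to\infty}\frac{|m_t|}{t}\ge1\quad\text{almost surely under }Q. \tag{6}$$

The constant 1 is optimal, since an agent who stores the $t$ observations can compute the mixture. Notice that (6) holds under the fair coin. The agent cannot wait for an anomaly before she starts keeping records. On the hard models, an agent who keeps less would have almost no chance of noticing one.

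### 3.3 BOUNDING BOTH TIME AND MEMORY

The misses forced in Theorems 2 and 3 occupy a vanishing fraction of the periods. This is unavoidable, because an agent with unlimited time can try every possible state against her recent observations. If her time is also bounded, the failure can extend to average accuracy.

*Theorem 4:* Assume that one-way functions exist, and let $0<b<1$. There is a countable set of models, with states of $O(t^{b/2})$ bits and computable in time polynomial in $t$ and the model's index, for which the following hold.

(a) Some agent using polynomial time per period has bounded loss under each model.

(b) Some agent using $O(t^b)$ bits has $D_T(\omega)/T\to0$ for each $\omega$.

(c) For every randomized agent using both polynomial time per period and $O(t^b)$ bits, and every $\delta>0$, some model $\omega$ has

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}E_\omega\bigl|p_t(1)-P_\omega(1\mid\mathcal H_{t-1})\bigr|\ge\frac12-\delta. \tag{7}$$

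On this set, either bound alone permits vanishing average error. Under both, the agent can guarantee no more than she would by always forecasting $1/2$.

## 4 STATIONARY MODELS

The hard sets above were built for the purpose, and their models are not stationary. Laskey suggested that forgetting should be safe when the process does not change its nature over time. In her footnote 8 she conjectured that SRF converges in probability, for exchangeable data, if its trials are suitably lengthened.

Consider the following version of SRF. Trial $n$ lasts $k_n$ periods and yields a block of data $x$. The current model $\omega_c$ and an alternate $\omega_a$ are both evaluated on $x$ from their initial states. The alternate is adopted if

$$\alpha_{\omega_a}P_{\omega_a}(x)>2\,\alpha_{\omega_c}P_{\omega_c}(x). \tag{8}$$

Every model is tried as the alternate infinitely often. The agent forecasts with the current model, run on the data observed since its adoption.

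*Theorem 5:* For every countable set of stationary models and every positive prior, there are trial lengths $k_n$ such that, under each model, this agent almost surely changes her current model only finitely often and converges. With pauses between trials and rounded likelihoods, she needs only three model states and $O(\log t)$ further bits.

This proves a form of Laskey's conjecture. It omits her auxiliary variables and adds the factor 2 in (8). In return it gives almost sure convergence, for countably many models, without exchangeability or ergodicity. For models of polynomial width, then, $O(\log t)$ bits suffice under stationarity, while nearly $t$ bits can be necessary without it.

## A APPENDIX: PROOFS OF RESULTS

### A.1 UPPER BOUNDS

A *track* is a model together with a state, updated as the data arrive. The *true track* is the true model in its actual state. The first lemma is the usual rule for combining forecasters who arrive at different times (Freund et al., 1997), with rounding.

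*Lemma 6:* Suppose advisers are admitted at fixed times, with fixed positive initial weights totaling at most 1, and $J_t$ of them are present in period $t$. Suppose one is present throughout and never assigns probability zero. By storing $O(\log(2tJ_t))$ bits per adviser, the agent can make positive forecasts such that, for every adviser $q$ with initial weight $w$, the product of $q_t(X_t)/p_t(X_t)$ since admission never exceeds $3/w$.

*Proof:* Forecast with the weighted average of the advisers present. Multiply each weight by $q_t(X_t)/p_t(X_t)$, which preserves their total. Then round each up to a multiple of $1/(t^2J_t)$. The total stays below $1+\sum t^{-2}<3$, and each weight is at least $w$ times the stated product. ∎

*Lemma 7:* In the setting of Theorem 1, suppose the agent can at any time make independent random draws of a track, each true with probability at least $1/A$ whatever the data. For $1\le J\le A\le NW$, she can achieve loss $O(L^2(1+A/J))$ with $O(JL^2)$ bits, apart from any memory needed to make the draws.

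*Proof:* Round $T$ up to a power of 2. For a track's forecast $q$, let $\hat q(x)$ be the least integer power of $2^{1/T}$ that is at least $\max(q(x),1/T)$. Then $\hat q(0)+\hat q(1)\le2^{3/T}$. The track's *score* on an interval is the product of the $\hat q(X_t)$, and takes $O(\log T)$ bits. Its *advice* is $\hat q$ normalized. The score is at least the track's likelihood and at most 8 times the likelihood of its advice.

At each level $i=1,\ldots,\log T$, divide time into trials of length $2^i$ and run $J$ independent searches. Each search has a current track and draws a new alternate for each trial. It adopts the alternate if its score on that trial exceeds $\Lambda=8JT$ times the current track's score.

The level 0 forecast is $1/2$. The level $i$ forecast applies Lemma 6, afresh in each trial and with equal weights, to the level $i-1$ forecast and the advice of the $J$ current tracks. The agent uses the top level. This arrangement resembles partition tree weighting (Veness et al., 2013), and takes $O(JL^2)$ bits.

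Call a trial *bad* if the true track's score exceeds $\Lambda$ times the score of every current track at that level. Let $\lambda^*(I)$ be the true conditional likelihood of the data in trial $I$. Let $r(I)$ be the log ratio of $\lambda^*(I)$ to the likelihood of that level's forecasts on $I$, and put $r_0=\log(24(J+1)\Lambda)$.

If $I$ is not bad, Lemma 6 gives $r(I)\le r_0$. The same bound holds for a single period at level 0. If $I$ is bad and has halves $I',I''$, Lemma 6 gives $r(I)\le r_0+r(I')+r(I'')$. So if there are $B$ bad trials in all,

$$D_T\le r_0(1+2EB). \tag{A-1}$$

Fix a level. The ratio of an alternate's score to $\lambda^*(I)$ has conditional expectation at most 8. By Markov's inequality, a true current track is displaced with probability at most $8/\Lambda$ per trial. The expected number of such displacements at this level is therefore at most 1.

Whether a trial is bad is determined by the data and the earlier draws. Given these, some alternate in that trial is true with probability at least $1-(1-1/A)^J\ge J/(A+J)$. In a bad trial such an alternate is adopted, and no later trial at this level is bad until it is displaced. The number of bad trials with a true alternate thus exceeds the number of displacements by at most 1.

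Each level therefore has at most $2(1+A/J)$ bad trials in expectation. Substituting in (A-1) finishes the proof. ∎

*Proof of Theorem 1(a,b):* Let $C'JL^2$, with $C'\ge1$, bound the memory in Lemma 7.

For (a), store all $N$ states in $\lceil N\log W\rceil$ bits and draw uniformly from these tracks. Apply Lemma 7 with $A=N$ and $J=\lceil N/(C'L^2)\rceil$.

For (b), draw a model and a state uniformly, so that $A=NW$. Taking $J=\min(NW,\lfloor M/(C'L^2)\rfloor)$ gives loss $O(L^2+L^4NW/M)$.

Alternatively, divide time into blocks of $M$ periods and store the data of the present block. Forecast with the uniform mixture of the fair coin and all $NW$ tracks started at the beginning of the block. The loss is at most

$$\lceil T/M\rceil\log(NW+1). \tag{A-2}$$

This is essentially the bound of Sharan et al. (2018). The better of the two strategies gives (3). Neither needs to know the initial states. ∎

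*Proof of Theorem 2(a,b):* For (a), use Lemma 6 with weight $1/2$ on the fair coin. At time $2^n$, admit the $n$th model in all its states, sharing weight $2^{-n-1}$ equally among them. At time $t$ there are $O(t^a)$ tracks, each taking $O(\log t)$ bits. The loss before the true track is admitted is finite, and Lemma 6 bounds the loss afterward.

For (b), call $(2^n,2^{n+1}]$ *epoch* $n$. In each sufficiently late epoch apply Theorem 1(b) to the first $n$ models, with $\lfloor2^{bn}\rfloor$ bits. Once the true model is included, the loss in epoch $n$ is $O(n^52^{(a-b)n})$. Earlier epochs contribute a finite amount, since all forecasts can be taken positive. Now sum over epochs. ∎

### A.2 THE REGISTER CONSTRUCTION

The next lemma is a limited-independence form of the level-one inequality of Fourier analysis (see O'Donnell, 2014).

*Lemma 8:* Let $\chi_1,\ldots,\chi_n$ be fair random signs, any $2M$ or fewer of which are independent. If $Y$ takes at most $2^M$ values, then $E\sum_i(E[\chi_i\mid Y])^2\le2M$.

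*Proof:* For a unit vector $c$, the $2M$th moment of $\sum c_i\chi_i$ is the same as for independent signs. It is therefore at most $1\cdot3\cdots(2M-1)\le M^M$. Let $\beta^y$ be the vector of conditional means given $Y=y$. Taking $c$ parallel to $\beta^y$ and using Jensen's inequality gives $\Pr(Y=y)\|\beta^y\|^{2M}\le M^M$. Summing over $y$ gives $E\|\beta^Y\|^{2M}\le(2M)^M$, and Jensen's inequality gives the result. ∎

**The models.** Fix $N$, a divisor $G$ of $N$, and positive integers $M_0$ and $M_k,S_k$ for finitely or infinitely many rounds $k\ge1$. Assume

$$S_k\le S_{k+1}\le S_k+1,\qquad S_i\ge S_k/2\ \text{ for }\max(1,k-S_k)\le i\le k. \tag{A-3}$$

The data begin with a *preamble* of fair bits containing $G$ disjoint segments of length $S_1$. Each model $j\in\{1,\ldots,N\}$ copies one segment into a register, and each segment is used by $N/G$ models.

Round $k$ consists of a block $U_k$ of fair bits, a *check bit* $C_k$, and a block $V_k$ of fair bits. Check bits and register bits are written as signs. Model $j$, with register $s$, predicts with certainty that

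$$C_k=\chi^k_{j,s}(U_k).$$

It then appends $\chi^k_{j,s}(V_k)$ to the register and keeps the last $S_{k+1}$ bits.

The parities $\chi^k_{j,s}$ are chosen as in Alon et al. (1986). Let $\nu_k=\lfloor\log(N2^{S_k})\rfloor+1$. Assign distinct nonzero elements $u$ of the field of order $2^{\nu_k}$ to the pairs $(j,s)$. The binary coordinates of $(u,u^2,\ldots,u^{2M_k})$ specify which bits of a block enter the parity. Any $2M_k$ of these vectors are linearly independent, by the Vandermonde determinant, so their parities are independent on a fair block.

Blocks need length $2M_k\nu_k$, and any further bits are ignored. A model stores only its register and one running parity, so it has at most $2^{S_k+1}$ states during round $k$.

The *transcript* lists the check bits and the agent's memory at the end of the preamble and of each block. With the tape, it determines her forecasts of the check bits. Let $P$ be the uniform mixture of the $N$ models.

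*Lemma 9:* Suppose the agent's memory takes at most $2^{M_0}$ values at the end of the preamble, and at most $2^{M_k}$ values at the ends of $U_k$ and $V_k$. Fix $h>0$. Put $\rho_k=2^{-h}$ if $k\le S_k$, and $\rho_k=2^{-S_k}$ otherwise. Define

$$\Delta_k=\frac{\rho_kM_k}{N},\qquad\varepsilon=700\sum_kS_k^2\Delta_k+21\Bigl(\sum_k\Delta_k\Bigr)^{1/2}.$$

There is a random variable $z\in[0,1]$, determined by the tape and the memory at the end of the preamble, such that

$$E_Qz\ge\frac{S_1-M_0/G-h-1}{S_1} \tag{A-4}$$

and, for every event $A$ determined by the tape and transcript,

$$P(A)\ge E_Q[z1_A]-\varepsilon. \tag{A-5}$$

*Proof:* Fix the tape, and average over it at the end. All expectations are under $Q$. Write $m$ for the memory at the end of the preamble.

*The initial register.* Fix a model $j$. Call a value of its initial register $s_1$ *light* if its conditional probability given $m$ is at most $2^{-h}$. Let $Z_0$ be the conditional probability that $s_1$ is light. At most $2^h$ values are not light, so the conditional entropy satisfies

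$$H(s_1\mid m)\le1+h+S_1EZ_0.$$

The segments are independent, so their mutual informations with $m$ total at most $M_0$. The average of $H(s_1\mid m)$ over $j$ is thus at least $S_1-M_0/G$. Letting $z$ be the average of $Z_0$ over $j$ gives (A-4).

*The likelihood ratio.* Specifying a transcript restricts each block separately, to the strings that cause the recorded change of memory. Hence, under $Q$, the preamble and the blocks are conditionally independent given the transcript.

Let $\beta_k(s)$ and $\gamma_k(s)$ be the conditional means of $\chi^k_{j,s}(U_k)$ and $\chi^k_{j,s}(V_k)$. The vector $\beta_k$ is determined by the transcript before $C_k$, and $\gamma_k$ by the transcript through round $k$. Lemma 8, applied conditionally on the transcript preceding each block, gives

$$\sum_jE\|\beta_k\|^2\le2M_k,\qquad\sum_jE\|\gamma_k\|^2\le2M_k. \tag{A-6}$$

Through round $K$, the density of model $j$ relative to $Q$ is $\prod_k(1+C_k\chi^k_{j,s_k}(U_k))$, where $s_k$ is its register in round $k$. A *path* is a choice of $s_1$ and of appended signs $y_1,\ldots,y_K$, and it determines every $s_k$. The indicator that $y_k$ is the sign actually appended to $s_k$ is $(1+y_k\chi^k_{j,s_k}(V_k))/2$. By conditional independence, the likelihood ratio of the transcript is

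$$R_K=\sum_{\text{paths}}Q(s_1\mid m)\prod_{k\le K}\bigl(1+C_k\beta_k(s_k)\bigr)\frac{1+y_k\gamma_k(s_k)}2. \tag{A-7}$$

Delete a path if $s_1$ is not light, or as soon as $|\beta_k(s_k)|$ or $|\gamma_k(s_k)|$ exceeds $1/S_k$. (Truncating paths on which the learner knows too much is a device also used by Raz, 2016.) Let $Z_K$ be the sum (A-7) over surviving paths, which agrees with $Z_0$ above when $K=0$. All terms are nonnegative, so $Z_K\le R_K$.

Let $v_k(s)$ be the part of $Z_{k-1}$ contributed by paths with $s_k=s$. Let $\sigma$ be the first $k$ with $Z_k>2$.

*The surviving weight is spread out.* For $k\le\sigma$,

$$\max_sv_k(s)\le2e^4\rho_k. \tag{A-8}$$

To see this, note that round $i$ multiplies a surviving path's weight by at most $(1+1/S_i)^2/2$. By (A-3), the factors $(1+1/S_i)^2$ over the at most $S_k$ rounds immediately before round $k$ have product at most $e^4$.

If $k\le S_k$, then (A-8) follows because $v_1\le2^{-h}$ and each register value has at most two predecessors. If $k>S_k$, the value $s$ fixes the last $S_k$ appended signs. Then $v_k(s)\le e^42^{-S_k}Z_{k-S_k-1}\le2e^42^{-S_k}$.

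*The surviving weight changes little.* Summing over $y_k$ gives

$$Z_k=\sum_sv_k(s)\bigl(1+C_k\beta_k(s)\bigr)\,1\{|\beta_k(s)|\le1/S_k,\ |\gamma_k(s)|\le1/S_k\}.$$

Thus $Z_k-Z_{k-1}=C_kg_k-d_k$, where

$$g_k=\sum_sv_k(s)\beta_k(s)\,1\{|\beta_k(s)|\le1/S_k\}$$

and $d_k\ge0$. A register failing the test on $\beta_k$ contributes $v_k(s)$ to $d_k$. One failing only the test on $\gamma_k$ contributes at most $2v_k(s)$. At most $S_k^2\|\beta_k\|^2$ and $S_k^2\|\gamma_k\|^2$ registers fail the respective tests. For $k\le\sigma$, (A-8) and the Cauchy-Schwarz inequality therefore give

$$d_k\le2e^4\rho_kS_k^2\bigl(\|\beta_k\|^2+2\|\gamma_k\|^2\bigr),\qquad g_k^2\le4e^4\rho_k\|\beta_k\|^2. \tag{A-9}$$

Under $Q$, the sign $C_k$ is fair and independent of the earlier transcript, which determines $g_k1\{k\le\sigma\}$. The variables $C_kg_k1\{k\le\sigma\}$ are consequently orthogonal.

Next, $(Z_0-R_K)^+\le|Z_{\min(K,\sigma)}-Z_0|$. If $\sigma\ge K$, this follows from $Z_K\le R_K$. Otherwise the right side exceeds 1 and the left side does not. Hence

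$$E(Z_0-R_K)^+\le E\sum_{k\le\min(K,\sigma)}d_k+\Bigl(E\sum_{k\le\min(K,\sigma)}g_k^2\Bigr)^{1/2}.$$

Average over $j$, using (A-6), (A-9) and concavity of the square root. The result is at most $12e^4\sum S_k^2\Delta_k+(8e^4\sum\Delta_k)^{1/2}\le\varepsilon$.

If $A$ depends on the first $K$ rounds, then

$$P_j(A)=E[R_K1_A]\ge E[Z_01_A]-E(Z_0-R_K)^+.$$

Averaging over $j$ gives (A-5). The monotone class theorem extends it to the whole transcript. ∎

*Proof of Theorem 1(c):* Put $S=\lfloor\log W\rfloor-1$ and $h=6\log S+16$. The hypothesis gives $M/N\le S-h-3$. With $G=\min(N,M)$, it follows that $M/G\le S-h-2$.

Use $G\lfloor N/G\rfloor\ge N/2$ register models, with all $S_k=S$ and all $M_k=M$. Their width is at most $W$. The preamble takes $GS\le ML$ periods and each round at most $5ML$. There is thus room for

$$K=\left\lfloor\min\left(\frac{T}{5ML}-1,\ \frac{N2^S}{2^{16}MS^4}\right)\right\rfloor$$

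rounds, followed by fair bits. If $K<1$, then (4) is negative for $C\ge2^{20}$ and there is nothing to prove.

By (A-4), $E_Qz\ge1/S$. Since $M/N\le S$, the first $S$ rounds contribute at most $2^{-15}S^{-4}$ to $\sum\Delta_k$. By the choice of $K$, so do the remaining rounds. Therefore

$$\varepsilon\le(700\cdot2^{-14}+21\cdot2^{-7})S^{-2}<\frac1{4S}.$$

Under $Q$, given the past, the agent assigns probability at most $1/2$ to the realized check bit with probability at least $1/2$. By (A-5), each check bit is a miss with $P$-probability at least $1/(2S)-1/(4S)$. Some model therefore has at least $K/(4S)$ expected misses. Since $2^S>W/4$ and $S\le L$, this gives (4). ∎

*Proof of Theorem 2(c):* For epoch $n$ define

$$S(n)=\lfloor an\rfloor-1,\qquad M(n)=\lceil n\mu(2^{n+1})\rceil,\qquad K(n)=\left\lfloor\frac{2^{an}}{n^4M(n)}\right\rfloor.$$

The hypothesis on $\mu$ gives $M(n)=O(2^{an}/n^6)$, so $K(n)$ is at least of order $n^2$.

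For each large $n_0$, build a register family with $N=G=M_0=M(n_0+1)$. Its preamble runs through epoch $n_0$, and its segments lie within that epoch. Each later epoch $n$ holds $K(n)$ rounds with parameters $S(n)$ and $M(n)$. These need $O(2^{an}/n^3)$ periods, and the last block is padded to fill the epoch. For large $n_0$ the segments and rounds fit, (A-3) holds, and the width is at most $t^a$. Let $\Omega$ consist of $Q$ and all these families.

Take $h=6\log S_1$. Rounds with $k\le S_k$ occur only in epoch $n_0+1$, and contribute at most $S_1^{-3}$ to $\sum S_k^2\Delta_k$. The other rounds contribute at most $\sum_{n>n_0}4/(Nn^2)$. Thus $\varepsilon\to0$ as $n_0\to\infty$. Also $E_Qz\to1$ by (A-4).

Given the agent, modify her to enter an absorbing stopped state as soon as $|m_t|\ge M(n)$ in an epoch $n\ge n_0$. The modified agent satisfies the memory conditions of Lemma 9. Since $M(n)\ge n\mu(t)$ throughout epoch $n$, her $Q$-probability of ever stopping tends to 0 as $n_0\to\infty$.

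Let $A$ be the event that she never stops and that the fraction of check bits to which she assigns probability at most $1/2$ has lower limit at least $1/2$. The second condition holds $Q$-almost surely, by the strong law for bounded martingale differences. By (A-5),

$$P(A)\ge Q(A)-(1-E_Qz)-\varepsilon\to1.$$

So for large $n_0$, some model gives $A$ probability at least $\max(1-\delta,1/2)$. On $A$ the modified agent coincides with the original one. By Fatou's lemma, her probability of missing the $k$th check bit does not tend to 0, so she does not converge in probability. At least $K(\lfloor\log T\rfloor-1)$ rounds are complete by time $T$, which gives (5). ∎

### A.3 GROWING KEYS

The remaining lower bounds use models of the following form. The data are fair before some round $k_0$, at which point the model takes a built-in *key*. Each round $k\ge k_0$ begins with a block $B_k$ of $n_k$ fair bits. A model with key $s$ computes an $\ell_k$-bit hash $\varphi_s(B_k)$. A fixed part of the hash is appended to the key. The rest, the *message*, determines the remaining data of the round.

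Here the transcript consists of the data before round $k_0$, the agent's memory at the end of each block, and the messages. In the *ideal process*, the messages are replaced by independent uniform strings. The next lemma is the leftover hash lemma (Håstad et al., 1999), iterated in the manner of Nisan and Zuckerman (1996).

*Lemma 10:* Suppose that any two distinct blocks have equal hashes with probability at most $2^{-\ell_k}+\eta_k$ over a uniform key. Suppose the memory at the end of $B_k$ takes at most $2^{M_k}$ values. For a uniform initial key, the joint law of the tape and transcript is within total variation distance $\sum_{k\ge k_0}\delta_k$ of its ideal law, where

$$\delta_k=\bigl[2^{\ell_k}(\eta_k+2^{M_k-n_k})\bigr]^{1/2}.$$

*Proof:* Fix the tape. Suppose that at the start of round $k$ the key is uniform and independent of the transcript, and condition on that transcript. The memory $Y$ at the end of the block is then a function of $B_k$. Given $Y=y$, the block is uniform on a set $A_y$ and independent of the key.

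Counting collisions shows that the chi-squared divergence of $(s,\varphi_s(B_k))$ from uniform is at most $2^{\ell_k}(\eta_k+1/|A_y|)$. Also $E(1/|A_Y|)\le2^{M_k-n_k}$. By Cauchy-Schwarz, replacing the hash by an independent uniform string changes the joint law by at most $\delta_k$.

After this replacement the message is ideal, and the extended key is again uniform and independent of the transcript. Induction and the triangle inequality finish the proof. ∎

*Proof of Theorem 3:* Fix an integer $d\ge2$ with $ad>d+3$, and put $t_k=2^{dk}$. Round $k$ occupies $(t_{k-1},t_k]$. Its last observation is a one-bit message, so $n_k=t_k-t_{k-1}-1$. The key has $(d+3)k$ bits, and $\ell_k=d+4$.

The hash is a two-stage form of the powering construction of Alon et al. (1992). Read the key as $(u,v,w)$, with $u$ in the field of order $2^{(d+1)k}$ and $v,w$ in the field of order $2^k$. Treat the block as the coefficients of a binary polynomial and evaluate it at $u$. Treat the binary coordinates of the result as a second polynomial and evaluate it at $v$. Multiply by $w$ and keep $d+4$ coordinates.

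This map is linear over the two-element field. For a nonzero block, the first evaluation vanishes with probability at most $2^{-k}$. If it does not, the second vanishes with probability at most $(d+1)k2^{-k}$. If neither does, the output is uniform. So one may take $\eta_k=(d+2)k2^{-k}$.

By linearity, the model needs only its key and a running sum of $d+4$ bits. For large $k$ it has at most $2^{(d+3)k+d+4}\le t_{k-1}^a$ states. The field arithmetic, including an exhaustive search for irreducible polynomials, takes $O(k)=O(\log t)$ workspace. Let $\Omega$ contain $Q$ and these models, for all such $d$, all sufficiently large $k_0$ and all initial keys.

Suppose (6) fails. Then for some such $d$ and some time $t^*$, there is $Q$-probability $p>0$ that

$$|m_t|\le(1-2^{1-d})t\quad\text{for all }t\ge t^*.$$

Stop the agent at the first violation. One may then take $M_k=t_k-2t_{k-1}+1$ for large $k$, so $n_k-M_k=t_{k-1}-2$. The $\delta_k$ are summable. Choose $k_0$ so that their sum is at most $p/4$.

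The ideal process is $Q$. Under $Q$, for each $k$, there is probability at least $p/2$ that the agent is still running at the end of $B_k$ and assigns probability at most $1/2$ to $X_{t_k}$. By Lemma 10, the original agent misses at time $t_k$ with probability at least $p/4$, on average over the finitely many initial keys. For one of those keys this holds for infinitely many $k$, contradicting convergence in probability. ∎

*Proof of Theorem 4:* Choose an integer $r\ge2$ with $b(r+2)<r$ and $1/(r+2)\le b/2$. If one-way functions exist, there is a polynomial-time map $\Gamma$ from $k$ bits to $k^{r+1}$ bits such that every randomized polynomial-time test distinguishes its output on a uniform input from a uniform string with advantage tending to 0 (Håstad et al., 1999).

Round $k$ has a block of $n_k=k^r$ fair bits, followed by $\Gamma$ applied to a $k$-bit message. The key is a pair $(u,w)$ in the field of order $2^{4k}$. The hash evaluates the block's polynomial at $u$, multiplies by $w$, and keeps $k+8$ coordinates. Eight of these extend the key. As above, one may take $\eta_k=k^r2^{-4k}$.

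Let $\Omega$ list these models for all $k_0\ge3$ and all initial keys. Round $k$ occurs at times of order $k^{r+2}$, so a state has $O(k)=O(t^{b/2})$ bits. The fields can be constructed in polynomial time (Shoup, 1990).

For (a), store the data and use Lemma 6, with weight $1/2$ on the fair coin. Admit the $n$th model at time $n$ with weight $2^{-n-1}$, computing its state from the stored data.

For (b), apply (A-2) in epoch $n$ to the first $n$ models, with $M=\lfloor2^{bn}\rfloor$. For large $n$ the loss per period is $O(2^{-bn/2})$.

For (c), note that $M_k=O(k^{b(r+2)})=o(n_k)$, so the $\delta_k$ are summable. Choose $k_0$ so that their sum is at most $\delta$.

Consider the following test of a string of length $k^{r+1}$. Simulate the ideal process and the agent through $B_k$, and feed her the string. Choose one of its periods $t$ uniformly, and accept with probability $|p_t(1)-X_t|$. The test takes polynomial time and accepts a uniform string with probability $1/2$.

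In the ideal process, the agent's expected average error on the $k$th output of $\Gamma$ is therefore $1/2-o(1)$. This average is determined by the tape and transcript. By Lemma 10 its expectation is at least $1/2-\delta-o(1)$ in the real process, where the true model is certain of these observations. They make up a fraction of all periods that tends to 1. Since there are finitely many initial keys, (7) holds for one of them. ∎

### A.4 STATIONARY MODELS

*Proof of Theorem 5:* Let $P=\sum\alpha_\omega P_\omega$ and $f_\omega=\alpha_\omega\,dP_\omega/dP\in[0,1]$. It suffices to work under $P$. Let $\theta$ be the shift. By stationarity, $f_\omega\circ\theta=E[f_\omega\mid X_2,X_3,\ldots]$, and this variable has the same second moment as $f_\omega$. Hence $f_\omega\circ\theta=f_\omega$ almost surely.

The posterior $\pi_{\omega,k}=E[f_\omega\mid X_1,\ldots,X_k]$ tends to $f_\omega$ almost surely and in mean. Since $E|\pi_{\omega,k}-f_\omega|\le2\alpha_\omega$, one can choose $k_n\ge n$ with

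$$\sum_\omega E|\pi_{\omega,k_n}-f_\omega|\le2^{-n}.$$

By stationarity and the invariance of $f_\omega$, the same bound holds for the posteriors computed from trial $n$ alone. Almost surely, these trial posteriors converge to the $f_\omega$, uniformly in $\omega$.

Let $F=\max_\omega f_\omega>0$. Eventually every trial posterior is within $F/20$ of its limit. After the next trial in which the alternate attains $F$, the retained model has $f_\omega>0.4F$. From then on, (8) implies that each change of model satisfies

$$f_{\omega_a}>2f_{\omega_c}-0.15F>f_{\omega_c}+0.25F.$$

So there are finitely many changes, and the final model has $f_\omega>0$.

Now fix a model $\omega$ and a starting time $s$. On the event $f_\omega>0$, the posterior of $\omega$ computed from $X_s,\ldots,X_t$ has a positive limit. The ratio of its successive values tends to 1, that is,

$$\frac{P_\omega(X_t\mid X_s,\ldots,X_{t-1})}{P(X_t\mid X_s,\ldots,X_{t-1})}\to1. \tag{A-10}$$

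By stationarity, the numerator is the forecast of model $\omega$ started afresh at time $s$. By the chain rule for mutual information,

$$\sum_{t\ge s}I(X_1,\ldots,X_{s-1};X_t\mid X_s,\ldots,X_{t-1})\le s-1.$$

Pinsker's inequality then shows that the denominator of (A-10) approaches $P(X_t\mid\mathcal H_{t-1})$ almost surely. There are only countably many pairs $(\omega,s)$, so these conclusions hold for the agent's final pair. Her forecasts approach those of the mixture, and hence those of the true model.

The agent runs the current model twice, once for forecasting and once for the trial, and the alternate once. To count the remaining bits, choose the alternate in trial $n$ from among the first $n$ models. Pause for $k=k_n$ periods before the trial, so that $k\le t$. Raise every probability used in the trial to at least $2^{-3k}$, and round it up to an integer power of $2^{1/k^2}$. Each likelihood $\lambda$ is thereby replaced by a number between $\lambda$ and $2^{1/k}\max(\lambda,2^{-3k})$, stored in $O(\log k)$ bits.

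The probability of observing a trial block of $P$-probability below $2^{-2k}$ is at most $2^{-k}$, so this happens only finitely often. The rounding therefore changes the trial posteriors by amounts that tend to 0 uniformly in $\omega$, and the argument above is unaffected. ∎
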